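# A Sharp Threshold for Polynomial-Time Training of Deep Equilibrium Models with General Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling et al. and Truong gave linear convergence rates for gradient descent on wide Deep Equilibrium Models (DEQs) whose layer map is a contraction. Both the rate and the required width depend on the least eigenvalue of a population Gram matrix. We determine when convergence takes polynomially many steps. Let $\delta$ be the separation of $n$ inputs in $\mathbb R^d$, and let $\varepsilon$ be the stability margin of the initialization, which vanishes at the edge of chaos. If $\varepsilon$ is small and at most $\delta$, then width and time polynomial in $n$, $d$ and $1/\varepsilon$ suffice, for a class of activations that includes tanh, sigmoid, erf and sine. Conversely, for these four activations and any inputs in fixed dimension, there are labels on which gradient descent stalls for $\exp(c(\varepsilon n^{1/(d-1)})^{2/3})$ steps, whenever this quantity exceeds a fixed power of $n$. This happens at every width above a polynomial in $n$, with all weights trained. For evenly spread inputs the two results meet at $\varepsilon=\delta$. In particular, the contractive regime requires superpolynomial time.

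## 1 Introduction

Gradient descent can fit a wide neural network to arbitrary labels, although the loss is not convex. For feedforward ReLU networks there is a quantitative explanation: the width and the number of steps need only be polynomial in the depth, the sample size $n$ and the inverse separation $1/\delta$ of the inputs (Allen-Zhu et al., 2019a).

Smooth activations behave differently. Their kernels can have extremely small eigenvalues on low-dimensional data (Belkin, 2018; Panigrahi et al., 2020). Depth can repair this in networks with independent layers (Panigrahi et al., 2020; Agarwal et al., 2021), because successive layers can push nearby inputs apart.

A Deep Equilibrium Model (Bai et al., 2019) repeats one layer until its state converges. Its depth is infinite, but its layer must damp perturbations of the state. Ling et al. (2023) and Gao and Gao (2022) studied global convergence for contractive ReLU models, and Truong (2023) took up general smooth activations. The width required by Ling et al. and by Truong is of order $n^3/\lambda_*^2$ up to logarithms, where $\lambda_*$ is the least eigenvalue of a population Gram matrix. These two papers, and Gao et al. (2023), address the positivity of $\lambda_*$ but give no polynomial bound on it. Dandapanthula and Ramdas (2025) treat linear and single-index DEQs.

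Contraction is not expected to be necessary for stability. Under a freeness assumption, Agarwala and Schoenholz (2022) predicted that the equilibrium remains stable up to the mean-field edge of chaos of Poole et al. (2016).

This leaves a basic question. Does gradient descent train a DEQ with a smooth activation in polynomially many steps, and from which initializations?

In this paper we show that the answer is decided by comparing $\delta$ with the margin $\varepsilon$ to the edge of chaos. For $\varepsilon\le\delta$ we prove a polynomial guarantee with no unknown eigenvalue in it. For larger margins we prove a lower bound on the running time of gradient descent itself. A small kernel eigenvalue does not suffice for this, since a network of polynomial width might leave the kernel regime in polynomial time. We show that it does not.

Both directions need control of the weight-tied network when $\varepsilon$ is polynomially small. The lower bound also needs an analytic continuation of this finite random network to complex inputs.

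## 2 Problem setting

For inputs $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ with $n,d\ge2$, the DEQ of width $m$ is
$$T^{(0)}=0,\qquad T^{(l)}=\varphi(WT^{(l-1)}+UX),\qquad T=\lim_{l\to\infty}T^{(l)}. \tag{1}$$
The parameters are $\theta=\mathrm{vec}(W,U,a)$, with $W\in\mathbb R^{m\times m}$, $U\in\mathbb R^{m\times d}$ and $a\in\mathbb R^m$. The prediction, the loss and the update are
$$\hat y(\theta)=T^\top a-T(0)^\top a(0),\qquad \Phi(\theta)=\tfrac12\|\hat y(\theta)-y\|^2,\qquad \theta(\tau+1)=\theta(\tau)-\eta\nabla\Phi(\theta(\tau)).$$
Subtracting the initial output is a standard convention (Chizat et al., 2019). It has no effect when $a(0)=0$, a case covered by all our results. Unmarked norms are Euclidean or operator norms.

- **Assumption 1** (Random initialization). All entries are independent, with $W_{ij}\sim\mathcal N(0,g^2/m)$, $U_{ij}\sim\mathcal N(0,\sigma^2/d)$ and $a_i\sim\mathcal N(0,\sigma_a^2/m)$. Here $\sigma>0$ is fixed and $\sigma_a\in\{0,1\}$.
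- **Assumption 2** (Input data). We have $\|x_i\|=\sqrt d$. With $t_{ij}=x_i^\top x_j/d$, the separation $\delta=\min_{i\ne j}(1-t_{ij}^2)^{1/2}$ is positive.

Ling et al. take $g^2=2\sigma_w^2$ and $\sigma^2=2$. Truong prints the variance $2/m$ for $U$, but the population Gram matrix of that paper corresponds to $2/d$.

For $Z\sim\mathcal N(0,1)$, put
$$\mu(q)=\mathbb E\varphi(\sqrt qZ)^2,\qquad V(q)=g^2\mu(q)+\sigma^2,\qquad \chi(q)=g^2\,\mathbb E\varphi'(\sqrt qZ)^2.$$

**Definition 1.** The pair $(\varphi,\sigma)$ is *regular* if $\varphi$ is non-constant and $C^2$ with $|\varphi|,|\varphi'|,|\varphi''|\le L$, and there are $g_c>0$ and $\beta\in(0,1)$ with the following properties.

- (R1) $|qV'(q)|\le\beta V(q)$ for all $q\ge\sigma^2$ and $g\le g_c$. Thus $V$ is a $\beta$-contraction in the variable $\log q$, with a unique fixed point $q_*$.
- (R2) The *stability margin* $\varepsilon=1-\chi(q_*)$ is positive for $g<g_c$ and zero at $g=g_c$.

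**Definition 2.** The activation is *strip-analytic* if it extends to a bounded holomorphic function on $\{|\mathrm{Im}\,z|<2b_0\}$ for some $b_0>0$.

The five smooth examples of Truong (2023) are tanh, sigmoid, erf, sine and $u/\sqrt{1+u^2}$. They satisfy both definitions for every $\sigma>0$ (Section 7).

Throughout, $(\varphi,\sigma)$ is regular and $g\in[g_0,g_c)$ for an arbitrary fixed $g_0>0$. Positive constants $c,C$ may change from line to line. They depend only on $\varphi,\sigma,g_0$, except that in the lower bound they may also depend on $d$.

## 3 Main results

Let $J(\theta)$ be the Jacobian of $\hat y$. Section 4 defines deterministic matrices $\mathbf K$ and $\mathbf\Theta$, the infinite-width limits of $T^\top T/m$ and $JJ^\top/m$ at initialization. Put $\lambda_*=\lambda_{\min}(\mathbf K)$ and
$$\eta_*=\frac1{2m\|\mathbf\Theta\|}.$$
This is one quarter of the step size at which the linearized training dynamics becomes unstable.

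**Theorem 3** (Small margin). There is a constant $\varepsilon_0>0$ with the following property. Suppose that $\varepsilon\le\min\{\delta,\varepsilon_0\}$, $m\ge(nd/\varepsilon)^C$ and $\eta=\eta_*$. With probability at least $1-1/m$, for all labels with $\|y\|\le\sqrt n\log m$ and all $\tau\ge0$:

- the iteration (1) at $\theta(\tau)$ converges, with $\|T^{(l)}-T\|_F\le m^Ce^{-c\varepsilon l}$;
- $\Phi(\theta(\tau))\le e^{-\tau/\tau_*}\Phi(\theta(0))$, where
$$\tau_*\le C\,n^{C\varepsilon^2/\delta^2}\times\begin{cases}n/\varepsilon,&\sigma_a=0,\\ 1+n\varepsilon/\delta,&\sigma_a=1.\end{cases}$$

If $\sigma_a=1$ and $\varepsilon\le\delta/n$, then $\tau_*=O(1)$, so the rate does not depend on the data at all.

The theorem also covers the uncentered prediction $T^\top a$ with bounded labels, with high probability. Apply it to $y-T(0)^\top a(0)$, and note that the subtracted entries are conditionally Gaussian with variance at most $L^2$.

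**Theorem 4** (Large margin). Fix $d$ and let $\varphi$ be strip-analytic. Every input set admits a subspace $\mathcal Y\subset\mathbb R^n$ of dimension at least $n/2$, depending only on the inputs, with the following property. Put
$$\Lambda=\big(\varepsilon\,n^{1/(d-1)}\big)^{2/3},$$
and suppose that $\Lambda\ge C\log n$. Then $\lambda_*\le e^{-c\Lambda}$. Moreover, for every $m\ge n^C$, with probability at least $1-1/m$, the following holds for all $y\in\mathcal Y$ with $\|y\|\le\sqrt n$ and all $\eta\le\eta_*$. Gradient descent is well defined for $\tau\le e^{c\Lambda}$, and
$$\Phi(\theta(\tau))\ge\Phi(\theta(0))-e^{-c\Lambda}\qquad\text{for all }\tau\le e^{c\Lambda}.$$

A vertex of $\mathcal Y\cap[-1,1]^n$ has at least $n/2$ entries equal to $\pm1$. So the hard labels can be taken in $[-1,1]^n$ with $\Phi(\theta(0))\ge n/4$.

In fixed dimension the largest possible separation has order $n^{-1/(d-1)}$. For such inputs the two theorems give the following.

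**Corollary 5** (The threshold). Fix $d$, a strip-analytic $\varphi$ and $\kappa>0$. Let $\delta\asymp n^{-1/(d-1)}$, $\varepsilon=\delta^\kappa$ and $\eta=\eta_*$. For all large $n$ and every $m\ge n^C$, with probability at least $1-1/m$:

- if $\kappa\ge1$, then $\Phi(\theta(\tau))\le e^{-\tau/n^C}\Phi(\theta(0))$ for all labels in $[-1,1]^n$;
- if $\kappa<1$, then for some deterministic labels in $[-1,1]^n$, halving the loss takes at least $\exp\big(c\,n^{2(1-\kappa)/(3(d-1))}\big)$ steps.

Here the constants also depend on $\kappa$ and on the constants in $\asymp$.

The contraction assumption $\sigma_w^2<1/(8L^2)$ of Truong (2023) forces $\varepsilon\ge3/4$. For any such fixed gain and each of the five activations, Theorem 4 shows that both $1/\lambda_*$ and the worst-case training time are at least $\exp(c\,n^{2/(3(d-1))})$.

## 4 The population Gram matrix near the edge of chaos

Let $H,H'$ be centered Gaussians with variance $q_*$ and correlation $\rho$, and define the dual activation
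$$F(\rho)=\frac{g^2}{q_*}\,\mathbb E[\varphi(H)\varphi(H')].$$
Hermite expansion (Daniely et al., 2016) gives $F(\rho)=\sum_{r\ge0}F_r\rho^r$ with $F_r\ge0$, and
$$F'(\rho)=g^2\mathbb E[\varphi'(H)\varphi'(H')],\quad F(1)=1-\frac{\sigma^2}{q_*},\quad F'(1)=1-\varepsilon,\quad F''(1)\le C.$$
In particular, $F$ is $(1-\varepsilon)$-Lipschitz on $[-1,1]$.

**Definition 6.** For $t\in[-1,1]$, let $\rho(t)\in[-1,1]$ be the unique solution of
$$\rho=F(\rho)+\sigma^2t/q_*. \tag{2}$$
Put
$$K(t)=\frac{q_*}{g^2}F(\rho(t)),\qquad A(t)=F'(\rho(t)),\qquad \Theta(t)=K(t)\Big(1+\frac{\sigma_a^2}{g^2}\,\frac{A(t)}{1-A(t)}\Big).$$
The population matrices are $\mathbf K=(K(t_{ij}))$ and $\mathbf\Theta=(\Theta(t_{ij}))$.

These are the usual kernels of a DEQ (Feng and Kolter, 2023; Ling et al., 2023; Truong, 2023). We need two quantitative facts about them.

**Theorem 7.** Let $\varepsilon\le\varepsilon_0$. Then
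$$\lambda_*\ge c\,\varepsilon\,n^{-C\varepsilon^2/\delta^2},\qquad \|\mathbf K\|\le L^2n.$$
If $\sigma_a=1$, then also
$$\lambda_{\min}(\mathbf\Theta)\ge c\,\varepsilon^{-1}n^{-C\varepsilon^2/\delta^2},\qquad \|\mathbf\Theta\|\le C(\varepsilon^{-1}+n\delta^{-1}).$$

**Theorem 8.** Let $R\ge1$ and $Q=ndR\varepsilon^{-1}\log m$. Suppose that $m\ge Q^{C_0}$ for a sufficiently large constant $C_0$. With probability at least $1-m^{-10}$, the following hold throughout the ball $\mathcal B=\{\|\theta-\theta(0)\|<R/\sqrt m\}$.

(a) The iteration (1) converges and $\|T^{(l)}-T\|_F\le m^Ce^{-c\varepsilon l}$. For each input, the diagonal matrix $D$ of activation derivatives at equilibrium satisfies $\|(I-WD)^{-1}\|\le Q^C$.

(b) The Jacobian $J$ is $Q^C\sqrt m$-Lipschitz.

(c) $\|JJ^\top/m-\mathbf\Theta\|\le Q^Cm^{-1/2}$.

(d) If $\|y\|\le\sqrt n\log m$, then $\nabla\Phi$ is $1/\eta_*$-Lipschitz.

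The exponents $C$ do not depend on $C_0$. We may therefore assume that every factor $Q^C$ is below any fixed positive power of $m$. Theorem 7 is proved in Appendix G, and Theorem 3 is deduced from Theorems 7 and 8 in Appendix H.

## 5 Proof of Theorem 8

We first state the auxiliary results, which are proved in the appendices.

The first is a form of Gaussian conditioning (Bolthausen, 2014). Its combination with a net argument appears in Allen-Zhu et al. (2019b), Li and Wei (2022) and Ling et al. (2023). Let $v\sim\mathcal N(0,I_m)$ be independent of the weights. Call $z_1,\dots,z_k\in\mathbb R^m$ *queries* if each $z_j$ is a measurable function of $U,v,Wz_1,\dots,Wz_{j-1}$.

**Lemma 9.** Given $k$ queries, let $N$ be an integer with $\max\{k+d+1,20\log m\}\le N\le m/\log m$, and put $\zeta=\sqrt{N\log m/m}$. There is an $m\times N$ standard Gaussian matrix $\Gamma$, with rows $\Gamma_i$, such that:

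(a) Every vector $h=Wz+Ux+sv$ with $z$ in the span of the queries equals $\Gamma w$. Its *coordinates* $w$ are linear in $(z,x,s)$, and
$$\langle h,h'\rangle:=w^\top w'=g^2z^\top z'/m+\sigma^2x^\top x'/d+ss'.$$

(b) Let $\mathcal F:\mathbb R^4\to\mathbb R$ satisfy $|\mathcal F(u)|\le C(1+\|u\|^2)$ and $|\mathcal F(u)-\mathcal F(u')|\le C(1+\|u\|+\|u'\|)^2\|u-u'\|$. With probability at least $1-e^{-N}$, we have $\max_i\|\Gamma_i\|\le4\sqrt N$ and
$$\sup_{\|w_1\|,\dots,\|w_4\|\le C}\Big|\frac1m\sum_{i=1}^m\mathcal F(\Gamma_iw_1,\dots,\Gamma_iw_4)-\mathbb E\mathcal F(\Gamma_1w_1,\dots,\Gamma_1w_4)\Big|\le C'\zeta.$$

**Lemma 10.** Put $C_*=g_c^2L^2/\sigma^2$. Suppose that $q_k\in[\sigma^2,C]$, $s_k\ge0$, $\alpha_k^2\le q_ks_k$, and
$$|q_{k+1}-V(q_k)|\le\nu,\qquad |\alpha_{k+1}-V'(q_k)\alpha_k|\le\nu\sqrt{s_k},\qquad s_{k+1}\le(\chi(q_k)+\nu)s_k+C_*\alpha_k^2+\xi \tag{3}$$
for $1\le k<k_0$, where $\xi\ge0$ and $\nu\le c\varepsilon$ with $c$ sufficiently small. Then, for $k\le k_0$ and a constant $c_1>0$,
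$$|q_k-q_*|\le C(\beta^k+\nu),\qquad s_k\le Ce^{-8c_1\varepsilon k}s_1+C\xi/\varepsilon.$$

Fix an input $x$. At initialization let $h^1=Ux$ and $h^{k+1}=W\varphi(h^k)+Ux$. Take $\ell=\lceil C_1\varepsilon^{-1}\log m\rceil$, where $C_1\ge20$ is so large that $\beta^\ell$ and $e^{-2c_1\varepsilon\ell}$ are at most $m^{-20}$. We freeze the trajectory at depth $\ell$ and put
$$\bar h^k=h^{\min\{k,\ell\}},\qquad D_k=\mathrm{diag}\,\varphi'(\bar h^k),\qquad B_{k,j}=WD_{k-1}W\cdots D_{j+1}W\quad(k>j\ge1).$$
Thus $B_{j+1,j}=W$. Write $\|\cdot\|_{\max}$ for the largest absolute entry. The next three statements assume $m\ge Q^{C_0}$.

**Proposition 11.** With probability at least $1-m^{-15}$, we have $\|h^{k+1}-h^k\|\le1$ for $k\in\{\ell-1,\ell\}$, and for all $k>j\ge1$,
$$\|B_{k,j}\|\le Q^Ce^{-2c_1\varepsilon(k-j)},\qquad \|B_{k,j}\|_{\max}\le \frac{Q^C}{\sqrt m}e^{-2c_1\varepsilon(k-j)},\qquad L\|B_{j+\ell,j}\|\le\frac1m.$$

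The entrywise bound allows a few activation derivatives to change by a constant amount without loss of stability.

**Lemma 12.** On the event of Proposition 11 there is $\Omega\le Q^C$ with the following property. Let $\|\tilde W-W\|\le R/\sqrt m$, and let $E_k$ be diagonal matrices with $\|E_k\|\le2L$ and $\|E_k\|_F\le m^{1/8}$. If
$$p_1=f_1,\qquad p_{k+1}=\tilde W(D_k+E_k)p_k+f_{k+1},$$
then $\sup_ke^{\omega k}\|p_k\|\le\Omega\sup_ke^{\omega k}\|f_k\|$ for $\omega\in\{0,c_1\varepsilon\}$.

Write $\approx$ for equality up to an error $Q^Cm^{-1/2}$.

**Proposition 13.** Let primes refer to a second input $x'$, possibly equal to $x$. Put $t=x^\top x'/d$ and $M=D_\ell(I-WD_\ell)^{-1}$. With probability at least $1-m^{-14}$,
$$\frac1m\varphi(h^\ell)^\top\varphi(h'^\ell)\approx K(t),\qquad \frac{g^2}m\mathrm{tr}(M^\top M')\approx\frac{A(t)}{1-A(t)}.$$

*Proof of Theorem 8.* We intersect the events above over all inputs and pairs of inputs. We also assume $\|W\|\le3g$ and $\|a\|\le2$ at initialization, which fails with probability $e^{-cm}$.

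(a) Let $\tilde h^k$ be the iterates for a parameter in $\mathcal B$, and put $p_k=\tilde h^k-\bar h^k$. By the mean value theorem,
$$\varphi(\tilde h^k)-\varphi(\bar h^k)=(D_k+E_k)p_k,\qquad \|E_k\|\le2L,\quad \|E_k\|_F\le L\|p_k\|.$$
So $p_k$ obeys the recursion of Lemma 12, with $f_1=(\tilde U-U)x$ and
$$f_{k+1}=(\tilde W-W)\varphi(\bar h^k)+(\tilde U-U)x+\big(W\varphi(\bar h^k)+Ux-\bar h^{k+1}\big).$$
All these vectors have norm at most $CR$. Since $p_{k+1}$ involves only $E_1,\dots,E_k$, induction gives $\|p_k\|\le C\Omega R\le m^{1/8}/(2L)$ for every $k$.

For $k\ge\ell$, both $\tilde h^k$ and $\tilde h^{k+1}$ lie within this distance of $h^\ell$. Hence
$$\tilde h^{k+2}-\tilde h^{k+1}=\tilde W(D_k+E_k')(\tilde h^{k+1}-\tilde h^k)$$
with $E_k'$ allowed in Lemma 12. Applying that lemma with forcing only at time $\ell$ gives
$$\|\tilde h^{k+1}-\tilde h^k\|\le Q^Ce^{-c_1\varepsilon(k-\ell)}\qquad(k\ge\ell).$$
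The iterates therefore converge uniformly on $\mathcal B$, to a limit $\tilde h$ with $\|\tilde h-h^\ell\|\le Q^C$. The stated rate follows because $e^{c_1\varepsilon\ell}\le m^C$ and $\varphi$ is bounded.

The same argument with the constant matrix $\tilde D=\mathrm{diag}\,\varphi'(\tilde h)$ gives $\|(\tilde W\tilde D)^k\|\le\Omega e^{-c_1\varepsilon k}$. Summing over $k$ bounds the inverse.

(b) The equilibrium preactivation $h$ is a uniform limit, so it is continuous on $\mathcal B$. By (a) and the implicit function theorem, it is as smooth as $\varphi$ and is $Q^C\sqrt m$-Lipschitz. Put
$$z=\varphi(h),\qquad b=(I-DW^\top)^{-1}Da,\qquad u=a+W^\top b,$$
so that $b=Du$. The gradients of $a^\top z$ with respect to $a,W,U$ are $z$, $bz^\top$ and $bx^\top$.

For two points $\theta,\tilde\theta\in\mathcal B$,
$$(I-\tilde D\tilde W^\top)(\tilde b-b)=(\tilde D-D)u+\tilde D\big(\tilde a-a+(\tilde W-W)^\top b\big).$$
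Therefore
$$\|\tilde b-b\|\le Q^C(1+\sqrt m\|u\|_\infty)\|\tilde\theta-\theta\|. \tag{4}$$
At initialization, $u$ is the image of $a$ under an independent matrix of norm at most $Q^C$. So $\|u\|_\infty\le Q^C/\sqrt m$ with probability at least $1-m^{-20}$. By (4) with $\theta=\theta(0)$, this bound extends to all of $\mathcal B$ with a larger $C$. A second use of (4) shows that $b$ is $Q^C$-Lipschitz. Since $\|z\|\le L\sqrt m$ and $\|b\|\le Q^C$, part (b) follows.

(c) By (b) it suffices to treat $\theta(0)$. We have
$$\frac{(JJ^\top)_{ij}}m=\frac{z_i^\top z_j}m(1+b_i^\top b_j)+\frac{x_i^\top x_j}m\,b_i^\top b_j.$$
The last term is $\approx0$. Since $\|h-h^\ell\|\le Q^C$, Proposition 13 gives $z_i^\top z_j/m\approx K(t_{ij})$.

Next, $b_i=M_i^\top a$, where $M_i=D(I-WD)^{-1}$ is evaluated at the equilibrium for $x_i$. This matrix differs from its counterpart in Proposition 13 by at most $Q^C$ in Frobenius norm. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) implies that for a fixed matrix $M_0$ and a standard Gaussian vector $v$,
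$$|v^\top M_0v-\mathrm{tr}M_0|\le C\|M_0\|\sqrt{m\log m} \tag{5}$$
with probability at least $1-m^{-20}$. Thus $b_i^\top b_j\approx\sigma_a^2\,\mathrm{tr}(M_i^\top M_j)/m$, and Proposition 13 gives (c).

(d) On $\mathcal B$ we have $\|\hat y-y\|\le Q^C$. By (b) and (c), $\|\nabla^2\Phi\|\le m\|\mathbf\Theta\|+Q^C\sqrt m$. This is at most $2m\|\mathbf\Theta\|$, because $\|\mathbf\Theta\|\ge\mu(q_*)\ge c$. ∎

## 6 Proof of Theorem 4

The main step is to continue the finite random network to complex inputs. It is proved in Appendix F.

**Proposition 14.** Let $\varphi$ be strip-analytic, $m\ge C$ and $\varepsilon^{-1}\log m\le l\le m^{1/10}$. Put $\varsigma=c\sqrt{\varepsilon/l}$ with $c$ sufficiently small. With probability at least $1-m^{-10}$, the following holds for all $x\in\mathbb C^d$ with $x^\top x=d$ and $\|\mathrm{Im}\,x\|\le\varsigma\sqrt d$. The iterates $h^1,\dots,h^l$ are defined and satisfy $\|\mathrm{Im}\,h^k\|_\infty\le b_0$.

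*Proof of Theorem 4.* The hypothesis on $\Lambda$ implies that $n$ is large and $\varepsilon\ge1/n$. Choose $C_2$ so that for all $m\ge n^{C_2}$, Theorem 8 applies with $R=2$, and every factor $Q^C$ below is at most $m^{1/10}$.

**Step 1: the subspace.** Parametrize the sphere by
$$x(\omega)=\sqrt d\,(\cos\omega_1,\ \sin\omega_1\cos\omega_2,\ \dots,\ \sin\omega_1\cdots\sin\omega_{d-1}),\qquad\omega\in\mathbb R^{d-1}.$$
Choose angles $\omega^{(i)}$ for each input $x_i$. Let $k$ be the largest integer with $(2k+1)^{d-1}\le n/2$, so that $k\ge cn^{1/(d-1)}$. Let $\mathcal Y$ consist of all $y$ such that $\sum_iy_iP(\omega^{(i)})=0$ for every real trigonometric polynomial $P$ of degree at most $k$ in each angle. Then $\dim\mathcal Y\ge n/2$. Let $\Pi$ be the orthogonal projection onto $\mathcal Y$.

**Step 2: the features are almost orthogonal to $\mathcal Y$.** Suppose that $n^{C_2}\le m\le e^\Lambda$, and take $l=\lceil\Lambda/\varepsilon\rceil\le2n$. Proposition 14 applies, and $\varsigma k\ge c\Lambda$.

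If one angle has imaginary part at most $\varsigma/2$ in absolute value and the others are real, then $x^\top x=d$ and $\|\mathrm{Im}\,x\|\le\varsigma\sqrt d$. Each entry of $\varphi(h^l)$ is therefore bounded and holomorphic on this strip, in each angle separately. By shifting a contour, its Fourier coefficient at $j\in\mathbb Z^{d-1}$ is at most $Ce^{-\varsigma\|j\|_\infty/2}$. Truncation at degree $k$ thus has uniform error at most $C\varsigma^{-(d-1)}e^{-\varsigma k/4}$.

The truncated part is annihilated by $\Pi$. Also $\|T-T^{(l)}\|\le m^Ce^{-c\Lambda}$ by Theorem 8(a). Hence there is a constant $c_2>0$ such that, with $\gamma=e^{-c_2\Lambda}$,
$$\mathbb P\big(T\text{ exists and }\|T\Pi\|\le m^C\gamma^3\big)\ge1-2m^{-10}. \tag{6}$$

**Step 3: moderate widths.** Put $m_1=\lfloor e^{c_3\Lambda}\rfloor$, where $c_3$ is small enough to absorb the fixed powers of $m$ in this step. By increasing the constant in the hypothesis $\Lambda\ge C\log n$, we ensure that $m_1\ge n^{C_2}$. Let $n^{C_2}\le m\le m_1$.

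Regard $\Xi=T\Pi$ as a function of $w=\mathrm{vec}(W,U)$, which has at most $2m^2$ entries. Shifting the Gaussian vector $w(0)$ by $\gamma e_i$ or $\gamma(e_i+e_j)$ changes its law by at most $C\gamma\sqrt m$ in total variation. So the bound in (6) holds at $w(0)$ and at all these shifted points, except with probability
$$Cm^4(m^{-10}+\gamma\sqrt m)\le m^{-2}.$$

All the shifted points lie in $\mathcal B$. On $\mathcal B$, the derivatives of $T$ up to order three are at most $m^C$. Indeed, differentiating $h=W\varphi(h)+Ux$ expresses each derivative of $h$ as $(I-WD)^{-1}$ times a polynomial in lower derivatives. The coefficients are at most $m^C$, since $\varphi'''$ is bounded by Cauchy's estimate.

First and second finite differences with step $\gamma$ now show that all first and second partial derivatives of $\Xi$ at $w(0)$ are at most $m^C\gamma$.

For $y\in\mathcal Y$ with $\|y\|\le\sqrt n$, put
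$$\Psi(\theta)=y^\top\hat y(\theta)=a^\top\Xi(w)y-a(0)^\top\Xi(w(0))y,\qquad r=\sqrt m\,\|\theta-\theta(0)\|.$$
Taylor's formula gives $|\Psi|\le m^C(\gamma r+\gamma r^2+r^3)$ for $r\le1$. Since $c_3$ is small, it follows that
$$|\Psi(\theta)|\le\gamma_1r\qquad\text{whenever }r\le r_0, \tag{7}$$
with $r_0=\gamma^{1/2}$ and $\gamma_1=\gamma^{3/4}$.

**Step 4: larger widths.** By (7), $\|J(\theta(0))^\top y\|\le\gamma_1\sqrt m$. Combining this with Theorem 8(c) at the width $m_1$ gives the deterministic bound
$$y^\top\mathbf\Theta y\le\gamma^{3/2}+m_1^{-1/4}\le e^{-c\Lambda}\qquad(y\in\mathcal Y,\ \|y\|\le\sqrt n).$$
The case $\sigma_a=0$ proves the claim about $\lambda_*$.

Now let $m>m_1$. For $r\le1$, Theorem 8(b) and (c) give
$$|\Psi|\le(y^\top\mathbf\Theta y+m^{-1/4})^{1/2}\,r+m^{-1/4}r^2.$$
So (7) holds with $r_0=1$ and $\gamma_1=e^{-c\Lambda}$. At every width we therefore have (7), with $r_0\le1$ and $r_0/\gamma_1\ge e^{c\Lambda}$.

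**Step 5: gradient descent stalls.** Since $\hat y(\theta(0))=0$,
$$\Phi(\theta)\ge\Phi(\theta(0))-\Psi(\theta),\qquad \|\nabla\Phi(\theta(0))\|\le\gamma_1\sqrt m.$$
Put $\bar\eta=m\eta\le C$, and let $r_\tau$ be the value of $r$ at step $\tau$. We claim that $r_\tau\le2\bar\eta\gamma_1\tau$ for all $\tau\le r_0/(6\bar\eta\gamma_1)$.

Suppose that this holds up to $\tau$, and that $\tau+1$ is in the stated range. Then $r_\tau\le r_0/3$, and Theorem 8(d) gives $r_{\tau+1}\le2r_\tau+\bar\eta\gamma_1\le r_0$. All steps so far lie in $\mathcal B$, so by (d) each satisfies
$$\|\theta(s+1)-\theta(s)\|^2\le2\eta\,[\Phi(\theta(s))-\Phi(\theta(s+1))].$$
Summing, and using the Cauchy–Schwarz inequality and (7), we obtain
$$r_{\tau+1}^2\le2\bar\eta(\tau+1)\,[\Phi(\theta(0))-\Phi(\theta(\tau+1))]\le2\bar\eta(\tau+1)\gamma_1r_{\tau+1}.$$
This proves the claim. Throughout this range of $\tau$, the loss has fallen by at most $\gamma_1r_0\le e^{-c\Lambda}$. ∎

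## 7 Checking the conditions on the activation

Let $\varphi$ be non-constant and $C^2$, with $|\varphi|,|\varphi'|,|\varphi''|\le L$. For $H=\sqrt qZ$, Gaussian integration by parts gives
$$q\mu'(q)=\mathbb E[H\varphi(H)\varphi'(H)]=\tfrac12\mathbb E[(Z^2-1)\varphi(H)^2]. \tag{8}$$
Hence $q\mu'\ge-\mu/2$ and $|q\mu'|\le L^2$. Also $\sqrt q\,\mathbb E\varphi'(H)^2$ is positive and nondecreasing in $q$, and $\sigma^2\le q_*\le\sigma^2+g^2L^2$. Therefore
$$\chi(q_*)\ge\frac{c\,g^2}{\sqrt{\sigma^2+g^2L^2}}, \tag{9}$$
where $c$ is uniform over $\sigma\ge1$.

Under (R1), $\chi(q_*)$ is continuous in $g$ and vanishes at $g=0$. So it suffices to verify (R1) up to some gain at which $\chi(q_*)\ge1$. We then take $g_c$ to be the first gain at which $\chi(q_*)=1$.

Suppose that $q\mu'\le\mu$ for all $q$. Then $|qV'|\le V-\sigma^2$, which gives (R1) on every bounded range of gains. By (9), the pair is regular for every $\sigma>0$.

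**Example 15.** The functions tanh, erf and $u/\sqrt{1+u^2}$ are odd, and they are nonnegative and concave on $[0,\infty)$. Thus $u\varphi\varphi'\le\varphi^2$, and (8) gives $q\mu'\le\mu$. For the sigmoid, $\mu(q)=\frac14+\frac14\mu_{\tanh}(q/4)$, so the inequality is inherited. For the sine, $\mu(q)=(1-e^{-2q})/2$ is concave and vanishes at zero, so it holds again. All five functions are bounded and holomorphic on $|\mathrm{Im}\,z|<1/2$.

**Example 16.** Every $\varphi$ as above is regular once $\sigma$ exceeds a constant depending on $\varphi$. For $g\le\sigma/(\sqrt2L)$ we have $|qV'|\le\sigma^2/2\le V/2$. At the endpoint of this range, (9) gives $\chi(q_*)\ge c\sigma$.

## 8 Weight Initialisation Algorithm

Theorem 3 gives the following procedure.

- **Step 1.** Compute the separation $\delta$.
- **Step 2.** If $\sigma_a=0$, set $\varepsilon=\min\{\varepsilon_0,\delta/\sqrt{\log 2n}\}$. If $\sigma_a=1$, set $\varepsilon=\min\{\varepsilon_0,\delta/n\}$.
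- **Step 3.** Solve the scalar equations $V(q)=q$ and $\chi(q)=1-\varepsilon$ for $q$ and $g<g_c$.
- **Step 4.** Draw the weights according to Assumption 1, with $m\ge(nd/\varepsilon)^C$.

Gradient descent then has $\tau_*=O(n\sqrt{\log n}/\delta)$ if $\sigma_a=0$, and $\tau_*=O(1)$ if $\sigma_a=1$. At every step, $O(\varepsilon^{-1}\log m)$ iterations of (1) compute the equilibrium to accuracy $1/\mathrm{poly}(m)$.

## 9 Conclusion

For DEQs with the standard bounded analytic activations, the contraction that makes the forward iteration fast also makes worst-case training superpolynomially slow. On evenly spread inputs, polynomial training time appears when the stability margin reaches the scale of the separation.

We have not optimized the exponent in the polynomial width. The lower bound assumes zero initial output, a step size at most $\eta_*$, a width of at least $n^C$ and a fixed input scale $\sigma$. It leaves open what can be achieved with unstable step sizes, narrow networks, or input weights that grow with $1/\delta$. Unbounded activations such as GELU are also outside our analysis.

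## Appendix A. Proof of Lemma 9

Apply Gram–Schmidt to the queries in order. When a query adds no new direction, choose a new orthogonal unit vector measurably from the past. Continue in this way until there are $N-d-1$ orthonormal vectors $o_j$.

Given $U,v,Wo_1,\dots,Wo_{j-1}$, the vector $o_j$ is determined. By rotational invariance and induction, the restriction of $W$ to the orthogonal complement of $o_1,\dots,o_{j-1}$ still has its original Gaussian law. So $Wo_j$ is conditionally $\mathcal N(0,g^2I/m)$, and
$$\Gamma=\big[(\sqrt m/g)\,Wo_1,\ \dots,\ (\sqrt m/g)\,Wo_{N-d-1},\ (\sqrt d/\sigma)\,U,\ v\big]$$
is standard Gaussian. Part (a) holds with $w=\big((g\,o_j^\top z/\sqrt m)_j,\ \sigma x/\sqrt d,\ s\big)$.

For (b), Gaussian concentration shows that the row bound fails with probability at most $me^{-9N/2}$. For fixed $w_1,\dots,w_4$, the summands are independent with bounded subexponential norm. By Bernstein's inequality, a deviation larger than $C'\zeta/2$ has probability at most $2e^{-cC'N\log m}$ when $C'$ is large.

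An $m^{-2}$-net of the possible quadruples has at most $e^{CN\log m}$ points, so a union bound applies. On the row event, passing from the net to all quadruples costs at most $CN^{3/2}m^{-2}\le C\zeta$. ∎

## Appendix B. Proof of Lemma 10

By (R1),
$$|\log q_{k+1}-\log q_*|\le\beta|\log q_k-\log q_*|+\nu/\sigma^2.$$
This gives $|q_k-q_*|\le Ce_k$, where $e_k=\beta^k+\nu$.

The functions $V'$ and $\chi$ are Lipschitz on $[\sigma^2,C]$, by (8) and the bounds on $\varphi$. Also $|V'(q_*)|\le\beta$. Hence
$$\alpha_{k+1}^2\le\beta^2\alpha_k^2+Ce_ks_k,\qquad s_{k+1}\le(1-\varepsilon+Ce_k)s_k+C_*\alpha_k^2+\xi.$$
Put $Y_k=s_k+C_*\alpha_k^2/(\beta-\beta^2)$, so that $s_k\le Y_k\le Cs_k$. Then
$$Y_{k+1}\le(\max\{1-\varepsilon,\beta\}+Ce_k)Y_k+\xi\le\exp\big(-(1-\beta)\varepsilon/2+C\beta^k\big)Y_k+\xi,$$
where the last inequality uses $\nu\le c\varepsilon$. Iterating, and using $\sum_k\beta^k<\infty$, proves the lemma with $c_1=(1-\beta)/16$. ∎

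## Appendix C. Proof of Proposition 11

**Step 1: tangent vectors.** Let $(H,P)$ be a centered Gaussian pair with variances $q\ge\sigma^2$ and $s$, and covariance $\alpha$. Write $P=(\alpha/q)H+P^\perp$ with $P^\perp$ independent of $H$. By (8),
$$g^2\mathbb E[\varphi(H)\varphi'(H)P]=V'(q)\alpha,\qquad g^2\mathbb E[\varphi'(H)^2P^2]\le\chi(q)s+C_*\alpha^2. \tag{10}$$

Consider sequences
$$h^{k+1}=W\varphi(h^k)+Ux,\qquad p^{k+1}=W\,\mathrm{diag}(\varphi'(h^k))\,p^k.$$
Assume that $h^1=Wz+Ux$ with $\|z\|\le L\sqrt m$, that $p^1=Wz'$, and that every vector multiplied by $W$ lies in the span of the queries. Put
$$q_k=\langle h^k,h^k\rangle,\qquad s_k=\langle p^k,p^k\rangle,\qquad\alpha_k=\langle h^k,p^k\rangle.$$
Lemma 9(a) expresses $q_{k+1},s_{k+1},\alpha_{k+1}$ through empirical averages over the entries of $h^k$ and $p^k$. Apply Lemma 9(b) after normalizing $p^k$. By (10), the inequalities (3) hold with $\nu=C\zeta$ and $\xi=0$.

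If $\zeta\le c\varepsilon$, then Lemmas 9 and 10 give
$$\|p^k\|\le C\sqrt{ms_1}\,e^{-4c_1\varepsilon k},\qquad \|p^k\|_\infty\le C\sqrt{Ns_1}\,e^{-4c_1\varepsilon k}. \tag{11}$$
This holds simultaneously for all such sequences, except with probability $Ce^{-N}$.

**Step 2: increments.** For fixed $\omega\in[0,1]$, start the iteration at $h_\omega^1=\omega W\varphi(Ux)+Ux$. Then $h_0^k=h^k$ and $h_1^k=h^{k+1}$. The derivative $p^k=\partial_\omega h_\omega^k$ is a tangent sequence with $s_1\le C$, and depth $\ell$ requires at most $2\ell+1$ queries.

Apply (11) with $N=C_3(\ell+d)$, where $C_3$ is a large integer. On the event $\|W\|\le3g$ we also have the crude bound $\|p^k\|\le C^k\sqrt m$. Integrating over $\omega$ gives, for $k\in\{\ell-1,\ell\}$,
$$\mathbb E\big[\|h^{k+1}-h^k\|\,\mathbf 1_{\|W\|\le3g}\big]\le C\sqrt m\,e^{-4c_1\varepsilon k}+C^{k+1}\sqrt m\,e^{-N}\le m^{-20}.$$
Markov's inequality proves the first assertion.

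On this event, the coordinates of $h^{\ell+1}$ and $h^\ell$ differ by
$$g\|\varphi(h^\ell)-\varphi(h^{\ell-1})\|/\sqrt m\le C/\sqrt m$$
in any representation that contains the trajectory. Replacing $h^{\ell+1}$ by $h^\ell$ changes the next $q$ by $O(\zeta)$ and the next $\alpha$ by $O(\zeta\sqrt{s_k})$. So (3) and (11) also hold along the frozen trajectory, from any starting time.

**Step 3: blocks of columns.** Fix $j\le\ell$ and a set $I$ of at most $r$ indices. Query $\varphi(h^1),\dots,\varphi(h^\ell)$. Then, for each $i\in I$, query the basis vector $e_i$ and the vectors $D_kB_{k,j}e_i$ for $j<k<j+\ell$. We may take $N=\ell(r+1)+d+1$.

For any unit vector $u$ supported on $I$, the sequence $B_{k,j}u$ is a tangent sequence with initial variance $g^2/m$. If $\zeta\le c\varepsilon$, then (11) gives, for $k-j\le\ell$,
$$\|B_{k,j}u\|\le Ce^{-4c_1\varepsilon(k-j)},\qquad \|B_{k,j}u\|_\infty\le C\sqrt{N/m}\,e^{-4c_1\varepsilon(k-j)}.$$

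Taking $r=1$ gives the entrywise bound. For the operator norm, take $r=\lfloor c\varepsilon^2m/(\ell\log m)\rfloor$ and split the columns into $\lceil m/r\rceil$ blocks. The Cauchy–Schwarz inequality gives
$$\|B_{k,j}\|\le C\sqrt{m/r}\,e^{-4c_1\varepsilon(k-j)}\le Q^Ce^{-4c_1\varepsilon(k-j)}.$$
We have used at most $2m\ell$ events, each failing with probability at most $Cm^{-20}$. The bounds hold for $j>\ell$ as well, since $B_{k,j}$ depends only on $k-j$ when $j\ge\ell$.

**Step 4: long products.** By the choice of $\ell$, we have $L\|B_{j+\ell,j}\|\le m^{-1}e^{-2c_1\varepsilon\ell}$. For $k-j>\ell$, use $B_{k,j}=B_{k,i}D_iB_{i,j}$ to split off blocks of length $\ell$. This gives $\|B_{k,j}\|\le m^{-1}Q^Ce^{-2c_1\varepsilon(k-j)}$, which implies both required bounds. ∎

## Appendix D. Proof of Lemma 12

Work on an arbitrary finite time interval, with the norm $\sup_ke^{\omega k}\|p_k\|$ on sequences. Define
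$$(\mathcal Gf)_k=\sum_{j<k}B_{k,j}f_j,\qquad (\mathcal Sf)_k=f_k+\sum_{j<k}B_{k,j}D_jf_j,\qquad (\mathcal Ef)_k=E_kf_k.$$
Proposition 11 gives $\|\mathcal G\|,\|\mathcal S\|\le Q^C$. Since the $E_k$ are diagonal,
$$\|E_kB_{k,j}E_j\|_F\le\|E_k\|_F\|E_j\|_F\|B_{k,j}\|_{\max}.$$
Thus $\|\mathcal{EGE}\|\le Q^Cm^{-1/4}$, and so $\|(\mathcal{GE})^2\|\le1/2$.

If $\tilde W=W$, then $p=\mathcal Sf+\mathcal{GE}p$. Substituting this identity into itself gives
$$p=(I+\mathcal{GE})\mathcal Sf+(\mathcal{GE})^2p.$$
Therefore $\|p\|\le2(1+2L\|\mathcal G\|)\|\mathcal S\|\,\|f\|\le Q^C\|f\|$.

In general, treat $(\tilde W-W)(D_k+E_k)p_k$ as additional forcing. Its norm is at most $CRm^{-1/2}\|p\|$, so it can be absorbed into the left side at the cost of a factor two. ∎

## Appendix E. Proof of Proposition 13

Work on the event of Proposition 11 for both inputs. Write $h=h^\ell$, $D=D_\ell$ and $p=\sum_{k=0}^{\ell}(WD)^kv$, and define $h',D',p'$ likewise. These vectors and the next iterates require $O(\ell)$ queries, so Lemma 9 applies with $\zeta\le Q^Cm^{-1/2}$.

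By Lemma 10, $\langle h,h\rangle\approx\langle h',h'\rangle\approx q_*$. Since $\|h^\ell-h^{\ell-1}\|\le1$,
$$\langle h,h'\rangle\approx g^2\varphi(h)^\top\varphi(h')/m+\sigma^2t.$$
Let $\hat\rho$ be the cosine of the angle between the coordinates of $h$ and $h'$. Lemma 9(b) gives $\hat\rho\approx F(\hat\rho)+\sigma^2t/q_*$. As $F$ is $(1-\varepsilon)$-Lipschitz and $1/\varepsilon\le Q$, we get $\hat\rho\approx\rho(t)$. The first assertion follows.

Put $Y=g^2(Dp)^\top(D'p')/m$. Since $\|(WD)^\ell\|\le1/m$, inequality (5) and Lemma 9(a) give
$$Y\approx g^2\,\mathrm{tr}(M^\top M')/m,\qquad \langle p,p'\rangle\approx1+Y.$$
Let $(H,H',P,P')$ be centered Gaussians whose covariances are the brackets of $(h,h',p,p')$. Their variances are at most $Q^C$. By Lemma 9(b), applied after normalizing $p$ and $p'$,
$$Y\approx g^2\,\mathbb E[\varphi'(H)\varphi'(H')PP'].$$

Given $W$ and $U$, the variables $p^\top h$ and $p^\top h'$ are centered Gaussians with standard deviation at most $Q^C\sqrt m$. With Lemma 9(b), this gives $\mathbb E[PH]\approx\mathbb E[PH']\approx0$, except with probability $Cm^{-20}$. Gaussian integration by parts gives
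$$\begin{aligned}\mathbb E[\varphi'(H)\varphi'(H')PP']={}&\mathbb E[PP']\,\mathbb E[\varphi'(H)\varphi'(H')]+\mathbb E[PH]\,\mathbb E[\varphi''(H)\varphi'(H')P']\\&+\mathbb E[PH']\,\mathbb E[\varphi'(H)\varphi''(H')P'].\end{aligned}$$
Since $F'$ is Lipschitz, it follows that $Y\approx A(t)(1+Y)$. Finally $1-A(t)\ge\varepsilon$, so $Y\approx A(t)/(1-A(t))$. ∎

## Appendix F. Proof of Proposition 14

For real $u,v$, let $[v]$ be the nearest point to $v$ in $[-b_0,b_0]$, and put $\psi(u+iv)=\varphi(u+i[v])$. This function is bounded and Lipschitz on $\mathbb C$. Cauchy's estimates and Taylor's formula give
$$|\mathrm{Re}\,\psi-\varphi(u)|\le Cv^2,\qquad |\mathrm{Im}\,\psi-\varphi'(u)v|\le C|v|^3,\qquad |\mathrm{Im}\,\psi|\le C|v|. \tag{12}$$
For $|v|>b_0$ these bounds follow from boundedness. We run the iteration with $\psi$ in place of $\varphi$, and show that the truncation is never used.

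Fix an admissible $x$. From $x^\top x=d$ we get
$$(\mathrm{Re}\,x)^\top\mathrm{Im}\,x=0,\qquad \|\mathrm{Re}\,x\|^2=d+\|\mathrm{Im}\,x\|^2.$$
Query the real and imaginary parts of $\psi(h^k)$ for $k<l$. Take $N=C_4l$, with the integer $C_4$ chosen below. The restrictions on $l$ give $\zeta\le\varsigma^2$ for $m\ge C$, and $\varsigma\le c\varepsilon$. Put
$$q_k=\langle\mathrm{Re}\,h^k,\mathrm{Re}\,h^k\rangle,\quad \alpha_k=\langle\mathrm{Re}\,h^k,\mathrm{Im}\,h^k\rangle,\quad s_k=\langle\mathrm{Im}\,h^k,\mathrm{Im}\,h^k\rangle+\varsigma^2.$$
These quantities are bounded, $q_k\ge\sigma^2$, and $s_1\le C\varsigma^2$. By Lemma 9, (10) and (12), except with probability $Ce^{-N}$,
$$\begin{aligned}|q_{k+1}-V(q_k)|&\le Cs_k,\\ |\alpha_{k+1}-V'(q_k)\alpha_k|&\le C(s_k^{3/2}+\varsigma^2)\le C(s_k+\varsigma)\sqrt{s_k},\\ s_{k+1}&\le(\chi(q_k)+Cs_k)s_k+C_*\alpha_k^2+C\varsigma^2.\end{aligned}$$

Suppose that $s_1,\dots,s_k\le\varsigma$. Then Lemma 10 applies with $\nu=C\varsigma$ and $\xi=C\varsigma^2$. It gives $s_{k+1}\le C\varsigma^2/\varepsilon\le\varsigma$. By induction, $s_k\le C\varsigma^2/\varepsilon$ for all $k\le l$. The row bound in Lemma 9 now yields
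$$\|\mathrm{Im}\,h^k\|_\infty\le4\sqrt{Ns_k}\le C\varsigma\sqrt{C_4l/\varepsilon}\le b_0/2,$$
provided the constant in $\varsigma$ is small in terms of $C_4$.

It remains to make this uniform in $x$. Except with probability $e^{-cm}$, we have $\|W\|\le3g$ and $\|U\|\le C\sqrt m$. The maps $x\mapsto h^k$ for $k\le l$ are then $C^l\sqrt m$-Lipschitz. Since $\log m\le l$ and $d$ is fixed, a net of at most $e^{Cl}$ admissible inputs determines all these iterates to within $b_0/2$. This size bound does not depend on $C_4$.

Choose $C_4$ so that the union bound over the net fails with probability at most $m^{-20}$. Then $\|\mathrm{Im}\,h^k\|_\infty\le b_0$ for all admissible $x$ and all $k\le l$. So the truncated and holomorphic iterations coincide. ∎

## Appendix G. Proof of Theorem 7

We read the kernels as probability generating functions, a viewpoint used for compositional kernels by Liang and Tran-Bach (2022).

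Iterating (2) from $\rho=0$ produces power series in $t$ whose coefficients are nonnegative, increase with each iteration, and sum to at most one. Hence $\rho$, $K$, $A$ and $\Theta$ have nonnegative coefficients. We have $\rho(1)=1$, $A(1)=1-\varepsilon$ and
$$\rho'(t)=\frac{\sigma^2}{q_*(1-A(t))}. \tag{13}$$

**Step 1: a square-root bound.** Let $t\in[0,1]$ and $\rho=\rho(t)$. Since $F'$ is increasing on $[0,1]$, equation (2) gives
$$\frac{\sigma^2}{q_*}(1-t)=\int_\rho^1(1-F'(u))\,du\le(1-\rho)(1-A(t)).$$
Moreover,
$$1-A(t)\ge F'(1)-F'(\rho)\ge(1-\rho)\sum_{r\ge2}F_r.$$
The last sum is $g^2/q_*$ times the squared Gaussian $L^2$ distance from $\varphi(\sqrt{q_*}\,\cdot)$ to the affine functions. A bounded non-constant function is not affine, so by compactness this sum is at least $c$. Combining the two inequalities,
$$1-A(t)\ge c_4\sqrt{1-t}\qquad(0\le t\le1). \tag{14}$$

**Step 2: a tail bound.** Let $S$ be the nonnegative integer random variable with $\mathbb Et^S=\varepsilon/(1-A(t))$. It is a sum of independent terms with generating function $A/(1-\varepsilon)$, where before each term the sum stops with probability $\varepsilon$.

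Once the partial sum first reaches a level $s$, the remaining sum is an independent copy of $S$. Hence $\mathbb P(S\ge js)\ge\mathbb P(S\ge s)^j$ for integers $j\ge1$. This is a known property of geometric sums (Brown, 1990).

Take $u=(4\varepsilon/c_4)^2$, which is at most $1/2$ if $\varepsilon_0$ is small. By (14), $\mathbb E(1-u)^S\le1/4$. Since $(1-u)^S\ge1/2$ when $S<1/(2u)$, we get $\mathbb P(S\ge1/(2u))\ge1/2$. Therefore
$$\mathbb P(S\ge s)\ge\tfrac12e^{-C\varepsilon^2s}\qquad(s>0). \tag{15}$$
By (13), we also have $\mathbb ES=F''(1)\rho'(1)/\varepsilon\le C\varepsilon^{-2}$.

**Step 3: eigenvalues.** Every matrix $(t_{ij}^r)$ is positive semidefinite. For $r\ge s_0:=2\delta^{-2}\log2n$, its off-diagonal entries have modulus at most $1/(2n)$, so it dominates $I/2$. Thus the least eigenvalue of each population matrix is at least half the sum of the coefficients of its kernel of degree at least $s_0$.

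By (2) and (13), for $r\ge2$ the coefficient of $t^r$ in $K$ is $\sigma^2\,\mathbb P(S=r-1)/(g^2\varepsilon r)$. The Cauchy–Schwarz inequality and (15) give
$$\lambda_*\ge\frac c\varepsilon\,\mathbb E\Big[\frac{\mathbf 1_{S\ge s_0}}{S+1}\Big]\ge\frac c\varepsilon\,\frac{\mathbb P(S\ge s_0)^2}{\mathbb E(S+1)}\ge c\,\varepsilon\,n^{-C\varepsilon^2/\delta^2}.$$
The bound on $\|\mathbf K\|$ follows from $|K|\le L^2$.

If $\sigma_a=1$, the coefficients of $\Theta$ dominate those of $cK/(1-A)$. Since $K(1)\ge c$, those of degree at least $s_0$ sum to at least $c\varepsilon^{-1}\mathbb P(S\ge s_0)$. This gives the bound on $\lambda_{\min}(\mathbf\Theta)$.

Finally, $\Theta(1)\le C/\varepsilon$. For $i\ne j$, (14) gives $|\Theta(t_{ij})|\le\Theta(|t_{ij}|)\le C/\delta$. Summing a row bounds $\|\mathbf\Theta\|$. ∎

## Appendix H. Proof of Theorem 3

We use the standard path-length argument (see Oymak and Soltanolkotabi, 2019). Put $\lambda=\lambda_{\min}(\mathbf\Theta)$. Since $\varepsilon\le\delta$, Theorem 7 gives $\lambda\ge c\varepsilon n^{-C}$. The width hypothesis therefore allows us to apply Theorem 8 with
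$$R=5\sqrt{n/\min\{1,\lambda\}}\,\log m.$$
It also makes the error in Theorem 8(c) at most $\lambda/2$. Hence, on $\mathcal B$,
$$m\lambda\,\Phi\le\|\nabla\Phi\|^2\le4m\|\mathbf\Theta\|\,\Phi.$$

Write $\Phi_\tau=\Phi(\theta(\tau))$. Suppose that $\theta(0),\dots,\theta(\tau)$ lie in $\mathcal B$. For $s<\tau$, Theorem 8(d) gives
$$\Phi_{s+1}\le\Phi_s-\frac{\eta_*}2\|\nabla\Phi(\theta(s))\|^2\le\Big(1-\frac{\lambda}{4\|\mathbf\Theta\|}\Big)\Phi_s. \tag{16}$$
The first inequality in (16) and the lower bound on the gradient imply
$$\sqrt{\Phi_s}-\sqrt{\Phi_{s+1}}\ge\frac{\sqrt{m\lambda}}4\,\|\theta(s+1)-\theta(s)\|.$$
Summing gives $\|\theta(\tau)-\theta(0)\|\le3\|y\|/\sqrt{m\lambda}$. By the upper bound on the gradient, the next step has length at most $\|y\|/\sqrt{m\lambda}$. Thus $\theta(\tau+1)\in\mathcal B$.

By induction, the whole trajectory stays in $\mathcal B$. Theorem 8(a) gives the convergence of the forward iteration. Inequality (16) gives the decay of the loss with $\tau_*=4\|\mathbf\Theta\|/\lambda$, and Theorem 7 gives the stated bounds on $\tau_*$. ∎
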